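# Slow slip without feedback in long-range Burridge–Knopoff models

Claude

*Autonomous unpublished manuscript*

## Abstract

Control theory suggests that fluid pressure can turn earthquakes into slow slip. The controllers proposed for this purpose measure the motion of the fault and react to it. We study whether a pressure schedule fixed in advance can do the same. We use quasi-dynamic Burridge–Knopoff models with the long-range elasticity of a planar fault.

We prove that no measurement is needed under the following conditions. The relative friction drop is small, healing is delayed by at least two pumping periods, and the fault starts quietly. The pressure is Lipschitz and nearly periodic in time, and it never approaches its peak simultaneously across a small fixed fraction of the nucleation length. The slip rate is then bounded for all time by a velocity set by the pumping period. The required amplitude is a constant multiple of the strength drop. The constants are independent of fault size and mesh, and the friction may be unknown and heterogeneous.

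Conversely, a schedule that repeatedly peaks across a region sufficiently larger than the nucleation length allows seismic slip on some critically stressed fault. For periodic faults and schedules we also remove the healing assumption, at the cost of a factor log² of the fault size in the amplitude. This case includes rate-and-state friction with a sticking threshold. Inertia is represented only by radiation damping, and the constants are not optimized.

## 1. Introduction

A generalized Burridge–Knopoff (GBK) model is an array of elastically coupled frictional blocks under slow loading (Burridge & Knopoff, 1967). Since friction falls as slip begins, the stored energy is released in fast avalanches. Stefanou (2020) proposed to suppress them by adjusting the fluid pressure under each block. His controller requires only bounds on the friction, but it reads the slip and slip rate of every block continuously.

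That work lists the limits of injection technology and of observation among the obstacles to applications. It also identifies a consistent discretization of an elastic fault, in the sense of Rice (1993), as the step towards realistic ruptures. These obstacles are serious. Slip at depth is poorly observed, and a rupture develops much faster than pressure diffuses.

Our objective is to determine when feedback can be dropped altogether. We prove three results for quasi-dynamic, long-range GBK models.

1. **A prescribed schedule can prevent every avalanche** (Theorem 1). The essential condition is that nearby points reach their peak pressure at different times. We assume a regular, nearly periodic schedule, a small relative friction drop, delayed healing and a quiet start. The amplitude and the slip-rate bound do not depend on the number of blocks. Corollary 1 gives an explicit schedule, including its start-up.
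2. **This lack of synchrony is necessary** (Theorem 2). On a critically stressed slip-weakening fault with unknown plate rate, the pressure contrast and the length scale in Theorem 1 are of the correct order.
3. **Arbitrary healing costs at most a squared logarithm** (Theorem 3), when the fault and the schedule are periodic.

In physical terms, the schedule lets the fault advance in small patches separated by locked ones. Each patch is too small to become unstable. The difficulty is to show that the locked patches never give way, although they carry load transferred from an arbitrarily large fault whose friction keeps changing.

Section 2 describes the model and Section 3 states the results. Section 4 discusses earlier work and limitations. The proofs are in the Appendices.

## 2. Theoretical model

### 2.1 Dynamics

The blocks occupy a finite rectangular box $\Omega\subset h\mathbb Z^d$, with $d=1$ or $2$. The width $W$ is $h$ times the number of sites on its shortest side. We use the maximum norm $|x|$ and write $B_r(x)$ for the lattice sites within distance $r$ of $x$.

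The slip is $u(x,t)$, with $u(x,0)=0$, and the slip rate is $V=\dot u$. Outside $\Omega$ the fault creeps at the plate rate: $u=V_pt$, with $V_p>0$. The shear stress in $\Omega$ is

$$
\tau=\tau^0+k_0(V_pt-u)-Ku,\qquad Kg(x)=\sum_{z\ne0}k(z)\,[g(x)-g(x+z)]. \tag{1}
$$

Here $\tau^0(x)$ is the initial stress and $k_0\ge0$ is the stiffness of an optional driver plate. We fix a number $\beta\ge10$, which will bound all dimensionless shape factors, and assume

$$
k(z)=k(-z),\qquad \beta^{-1}\frac{Gh^d}{|z|^{d+1}}\le k(z)\le\beta\frac{Gh^d}{|z|^{d+1}}, \tag{2}
$$

where $G$ is the shear modulus. Piecewise constant slip on a planar fault in an unbounded isotropic solid gives such kernels. For antiplane slip, $k(jh)=G/[2\pi h(j^2-\frac14)]$. For $d=2$, (2) holds for slip in a fixed direction and Poisson ratio in $[0,\frac12)$.

The effective normal stress is $\sigma=\sigma_0(x)-p(x,t)>0$, where $p$ is the imposed pressure change. With radiation damping $\eta>0$ (Rice, 1993), each block obeys

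$$
V\ge0,\qquad \tau\le\mu\sigma+\eta V,\qquad\text{with equality if }V>0. \tag{3}
$$

Solutions are understood to be $C^1$ in time. If $\tau^0\ge0$, the stress remains nonnegative by (B1) below, so reverse slip need not be considered.

### 2.2 Friction and instabilities

Along a solution we write the friction coefficient as $\mu(x,t,V(x,t))$. Its explicit dependence on $t$ contains all memory effects. The function $\mu(x,t,v)$ is continuous, locally Lipschitz in $t$ and nondecreasing in $v$. We use three assumptions.

- **(F1) Bounded strength drop.** We have $\beta^{-1}\le\mu_k(x)\le\mu\le\mu_s(x)\le\beta$ and $(\mu_s-\mu_k)\sigma\le\Delta$.
- **(F2) Bounded weakening per unit slip.** For each $v$, we have $\sigma\,\partial_t\mu(x,t,v)\ge-wV(x,t)$ for almost every $t$.
- **(F3) Delayed healing.** If $t\ge2T$ and $u(x,t)-u(x,t-2T)>D$, then $(\mu-\mu_k)\sigma\le\rho$ at $(x,t)$.

Here $T$ is the pumping period, $D$ is a weakening distance and $\rho\ge0$ is a tolerance. Assumption (F3) says that a block which has just slid far is at its kinetic friction. Every other block may heal in any manner. No spatial regularity of $\mu$, $\sigma_0$ or $\tau^0$ is assumed.

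The basic example is linear slip weakening with a healing time $t_h$:

$$
\mu=\mu_s-(\mu_s-\mu_k)\min\Big\{1,\frac{u(t)-u(t-t_h)}{D}\Big\}, \tag{4}
$$

with $u=0$ at negative times. For this law, $\eta V=(\tau-\mu\sigma)_+$ is a Lipschitz delay equation, so it has a unique global solution for bounded continuous $p$. The nucleation length is of order $GD/\Delta$ (Uenishi & Rice, 2003), and seismic slip rates are of order $\Delta/\eta$.

### 2.3 Input

A *schedule* is a prescribed function $p$ on $h\mathbb Z^d\times[0,\infty)$. We describe it by a length $\ell$, a time $T$ and a pressure contrast $\Gamma$.

- **(P1) Regularity.** We have $|p|\le\beta\Gamma$ and $|p(x,t)-p(y,s)|\le\beta\Gamma\,(|x-y|/\ell+|t-s|/T)$.
- **(P2) Repetition.** We have $p(x,t)\le p(x,t-T)+\rho$ for $t\ge T$.
- **(P3) Asynchrony.** For every $x\in\Omega$ and $t\ge2T$, some $y\in B_\ell(x)$ satisfies
$$p(y,t)\le\max_{t-T\le s\le t}p(y,s)-\Gamma .$$

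Every $T$-periodic schedule satisfies (P2). Spatial periodicity is not required.

Two interleaved families of wells pumping in antiphase illustrate (P3). Suppose that, after diffusion, their periodic regime on the fault is
$$p=-p_0+\operatorname{Re}\big(P(x)e^{2\pi it/T}\big).$$
Suppose also that $P$ is $\ell$-periodic and changes sign under a lattice shift of length $\ell/2$. Of two sites related by that shift, one always has $p\le-p_0$. Hence (P3) holds with $\Gamma=\max|P|$. It still holds, with $\Gamma/2$, after any perturbation of $p$ smaller than $\Gamma/4$.

## 3. Controlling the dynamics without feedback

### 3.1 Prevention of avalanches

The natural unit of slip is $U=\Gamma\ell/G$. We say that the *start is quiet* if

$$
\tau^0\ge\mu_k\sigma(\cdot,0)-\beta\Gamma,\qquad V\le c_*U/T\quad\text{for }0\le t\le2T. \tag{5}
$$

**Theorem 1.** *There are constants $c_*,C_*>0$, depending only on $\beta$, with the following property. Assume (F1)–(F3), (P1)–(P3), $h\le\ell\le W$, and*

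$$
\Delta\le c_*\Gamma,\qquad (w+k_0)\ell\le c_*G,\qquad D\le c_*U,
$$
$$
V_pT\le c_*U,\qquad \eta U/T\le c_*\Gamma,\qquad \rho\le c_*\Gamma\ell/W. \tag{6}
$$

*Then every solution of (1)–(3) with a quiet start satisfies*

$$
V(x,t)\le C_*\,U/T\qquad\text{for all }x\in\Omega,\ t\ge0 .
$$

*Moreover, $u-V_pt$ is bounded in time, so slow slip accommodates all of the plate motion.*

The constants do not depend on $h$, $\Omega$ or $\eta$. In particular, the bound survives the limit $\eta\to0$, in which the seismic velocity $\Delta/\eta$ diverges. The width enters (6) only through the tolerance $\rho$, which may be zero.

### 3.2 An explicit schedule, and driving the fault to lower stress

Consider the law (4), with $\beta^{-1}\le\mu_k\le\mu_s\le\beta$. Put $\Delta_0=\max(\mu_s-\mu_k)\cdot\max\sigma_0>0$ and

$$
\ell=\frac{c_*}{3}\frac{GD}{\Delta_0},\qquad \Gamma=\frac{3\Delta_0}{c_*^2},\qquad T=\min\Big\{\frac D{V_p},\frac{t_h}2\Big\}.
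$$

Let $\chi(t)=\min\{1,(t/T-2)_+\}$. We apply a drawdown followed by a travelling wave:

$$
p=-\Gamma\min\{t/T,3\}-\Gamma\chi(t)\Big[1+\sin2\pi\Big(\frac{x_1}\ell-\frac tT\Big)\Big]. \tag{7}
$$

**Corollary 1.** *Assume $\max(\mu_s-\mu_k)\le c_*^2/15$, $k_0\le\Delta_0/D$, $\eta D/T\le\Delta_0$ and $3h\le\ell\le W$. For every initial stress with $\mu_k\sigma_0\le\tau^0\le\mu_s\sigma_0$, the schedule (7) gives*

$$
V\le\frac{C_*}{c_*}\max\Big\{V_p,\frac{2D}{t_h}\Big\}\qquad\text{for all time.}
$$

*If also $\sigma_0>3\Gamma$, the same bound holds after adding $\min\{6\Gamma,\ c_*\Gamma(\ell/W)(t/T-3)_+\}$ to $p$. Once this term has reached $6\Gamma$, we have $\tau\le\mu_k\sigma_0-\Gamma/(2\beta)$ everywhere.*

The fault may therefore start at the point of failure everywhere. If healing is slow enough, it never moves faster than a constant multiple of the plate rate. The second schedule also brings the stress below the natural kinetic strength at every block, in $O(W/\ell)$ periods.

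### 3.3 Asynchrony is necessary

Let $p$ be any bounded continuous schedule. Put $\bar p(x)=\sup_tp(x,t)$ and assume $\bar p<\sigma_0$.

**Theorem 2.** *There are $c',C'>0$, depending only on $\beta$, with the following property. Take the law (4) without healing ($t_h=\infty$) and the critical initial stress $\tau^0=\mu_s(\sigma_0-\bar p)$. Suppose that $B=B_{2r}(x_0)\subset\Omega$ and $\Delta_1>0$ satisfy*

$$
(\mu_s-\mu_k)(\sigma_0-\bar p)\ge\Delta_1\ \text{ on }B,\qquad r\ge C'GD/\Delta_1,\qquad k_0\le G/r .
$$

*Suppose that there are arbitrarily late times at which $\mu_s(\bar p-p)\le c'\Delta_1$ throughout $B$. Then, for every $\bar V>0$, some plate rate $V_p\in(0,\bar V]$ gives*

$$
\sup_{x,t}V\ge c'\Delta_1/\eta .
$$

This applies to static pressure patterns, to spatially uniform periodic oscillations of any frequency, and to their sums.

In Corollary 1, a contrast of a large multiple of the strength drop, within a small fraction of the nucleation length, is sufficient. Theorem 2 shows that a small fraction of the strength drop, within a large multiple of the nucleation length, is necessary.

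### 3.4 Arbitrary healing and rate-and-state friction

We now drop (F3). Let the fault be periodic, with period $L$ in each coordinate and no creeping exterior. Assume that $L/\ell$ and $\ell/h$ are integers and that $0<k_0\le G/L$.

**Theorem 3.** *There are $c_*,C_*>0$, depending only on $\beta$, with the following property. Assume (F1) and (F2), with $\mu_k$, $\mu_s$ and $\sigma_0$ constant. Let $p$ be $T$-periodic in time and $\ell$-periodic in each coordinate, and let it satisfy (P1) and (P3). Suppose that $|\tau^0(x+q)-\tau^0(x)|\le\Delta$ for all $q\in\ell\mathbb Z^d$, and that*

$$
\Delta\Big(1+\log\frac L\ell\Big)^2\le c_*\Gamma,\qquad w\ell\le c_*G,\qquad V_pT\le c_*U,\qquad \eta U/T\le c_*\Gamma .
$$

*Then every solution with a quiet start satisfies $V\le C_*U/T$ for all time.*

Only the bounds $\mu_k$ and $\mu_s$ are uniform here. The friction between them may differ from block to block and may heal arbitrarily fast.

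The proof uses (F1) and (F2) only for velocities up to $M=C_*U/T$, and only until that velocity is first reached. It therefore covers the aging law (Ruina, 1983) with a sticking threshold:

$$
\mu=\mu_0(x)+a\log(1+V/V_0)+b\log(V_0\varphi/D),\qquad \dot\varphi=1-V\varphi/D, \tag{8}
$$

where $a,b\ge0$. Appendix E shows that one may take $w=b\sup\sigma/D$, and take $\mu_k,\mu_s$ to be the extremes of (8) over all $x$, $0\le V\le M$ and $\varphi_-\le\varphi\le\varphi_+$. Here

$$
\varphi_-=\min\{\min\varphi(\cdot,0),\,D/M\},\qquad \varphi_+=2\max\varphi(\cdot,0)+2(D+C\Gamma/k_0)/V_p,
$$

with $C$ depending only on $\beta$. The friction range is thus the spread of $\mu_0$ plus logarithmic multiples of $a$ and $b$.

## 4. Discussion and concluding remarks

### 4.1 Relation to earlier work

The use of fluid pressure as a control input for GBK models is due to Stefanou (2020). Stefanou and Tzortzopoulos (2022) developed it further, including for a rate-and-state fault. Later controllers treat boundary actuation of a wave equation (Gutiérrez-Oribio et al., 2023) and underactuated systems (Gutiérrez-Oribio et al., 2024). These works include inertia and achieve tracking, but they rely on feedback.

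Open-loop methods are known mainly for a single slider or a laboratory interface. Cochard et al. (2003) showed that modulating the normal load can shift the stick-slip threshold. Capozza et al. (2011) synchronized stick-slip events with small oscillations. Plati et al. (2024) designed driving protocols for a slider with known rate-and-state friction. We know of no earlier open-loop guarantee that holds for all time, for uncertain friction, and uniformly in fault size and mesh.

The advance of a contact by alternating partial slip is known as frictional ratcheting or walking (Mugadu et al., 2004; Wetter & Popov, 2015). Our contribution is the proof that it withstands frictional weakening on an extended fault, together with the converse.

The proofs borrow three general ideas:

- Comparing ordered motions underlies the no-passing rule of Middleton (1992).
- Touching a solution with a bump function is standard for nonlocal equations (Silvestre, 2006).
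- The doubling inequality in Appendix E is an analytic form of the refined basic coupling of Luo and Wang (2019).

### 4.2 Limitations and implications for earthquakes

The constants produced by the proofs are far too conservative for design. The theorems require a small relative friction drop, and they do not cover the values $\mu_s=0.8$, $\mu_k=0.5$ used by Stefanou (2020). They also do not cover block inertia, elastic waves or purely nearest-neighbor springs.

The pressure on the fault is prescribed, so dilatancy and poroelastic coupling are excluded. We bound the slip rate but do not show that the slow motion is free of chaos. We do not know whether the squared logarithm in Theorem 3 is needed.

Within these limits, preventing fast slip requires neither observing nucleation nor reacting on its time scale. It does require a pressure cycle whose timing varies over distances comparable to the nucleation length.

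## Appendix A. Elastic estimates

In all proofs, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. In this appendix $G=1$. We write $|Z|$ for the number of sites in $Z$. For every $r>0$, we have $|B_r|\ge(r/h)^d$ and $|B_{2r}|\le3^d|B_r|$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. Put $\zeta_r=\zeta(\cdot/r)$, with the center specified in each use. Then

$$
|K\zeta_r|\le C/r,\qquad K\zeta_r\le0\ \text{ outside }B_{2r},\qquad \sum|K\zeta_r|\le C|B_r|/r. \tag{A1}
$$

For the first bound, pair $z$ with $-z$ and bound the second difference by $C\min\{1,|z|^2/r^2\}$. The second bound is immediate. The third follows from the first two and $\sum K\zeta_r=0$.

Suppose that a bounded function $g$ attains its maximum at $y$, and that $g\le g(y)-m$ on a set $Z\subset B_r(y)$, with $m>0$. Then (2) gives

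$$
Kg(y)\ge c\,m\,h^d|Z|\,r^{-d-1}. \tag{A2}
$$

We also use a geometric fact about the box $\Omega$. If $B_r(x)$ contains an exterior site, then $B_{r+r'}(x)$ contains at least $(r'/h)^d$ exterior sites.

**Lemma A.** *Let $g\ge0$ be bounded, $0\le k'\le1/r$ and $\alpha\ge0$. If $(K+k')g\ge-\alpha$ on $B_{2r}(x)$, then the average $\bar g$ of $g$ over $B_{2r}(x)$ satisfies*

$$
\bar g\le C\Big(\min_{B_r(x)}g+\alpha r\Big).
$$

*Proof.* Center $\zeta_r$ at $x$ and let $m$ be the largest number with $g\ge m\zeta_r$. Then $m\le\min_{B_r(x)}g$, and $g(y)=m\zeta_r(y)$ at some $y\in B_{2r}(x)$. Hence

$$
-\alpha\le m(K+k')\zeta_r(y)-\sum_zk(z)(g-m\zeta_r)(y+z)\le\frac{Cm}r-\frac cr(\bar g-m).\qquad\square
$$

## Appendix B. Proof of Theorem 1

### B.1 Scaling and elementary facts

Measure length, time, stress and slip in the units $\ell$, $T$, $\Gamma$ and $U$. Then $G=\ell=T=\Gamma=1$.

We will choose a small $\delta\le1$, then a large $M\ge1$, and finally a small $\varepsilon<\delta/2$, all depending only on $\beta$. Set $C_*=M$ and $c_*=\varepsilon/M$. By (5) and (6),

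$$
\Delta,\ w,\ k_0,\ D,\ V_p,\ \eta M\le\varepsilon,\qquad \rho\le\varepsilon/W\le\varepsilon,\qquad V\le\varepsilon\ \text{ on }[0,2].
$$

The generic constants $c,C$ do not depend on the choices of $\delta$, $M$ and $\varepsilon$.

For $t\ge1$, let
$$X(x,t)=u(x,t)-u(x,t-1)$$
be the slip during the last period. Suppose that there is a first time $t_*$ at which $\max V=M$ or $\max X=\delta$. Then $t_*>2$. We work on $[0,t_*]$ and derive a contradiction.

Write $F=\mu_k\sigma$, so that $\tau\le F+2\varepsilon$. Call $(x,t)$ *active* if $x\in\Omega$ and $t$ lies in the closure of the set where $V(x,\cdot)>0$. At an active point, equality holds in (3) by continuity, so $\tau\ge F$.

By (1), the stress of a locked block cannot decrease. Considering the last active time gives

$$
\tau(x,t)\ge
\begin{cases}
\min_{[s,t]}F(x,\cdot)&\text{if }x\text{ slides at some time in }[s,t],\\
\tau(x,s)&\text{otherwise.}
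\end{cases} \tag{B1}
$$

Together with (5) and (P1), this gives $|\tau(x,t)-\tau(x,s)|\le C$. For an increment $g=u(\cdot,t)-u(\cdot,s)$ with $0\le t-s\le2$, we therefore have

$$
Kg=\tau(\cdot,s)-\tau(\cdot,t)+k_0\big(V_p(t-s)-g\big),\qquad |Kg|\le C\quad\text{on }\Omega. \tag{B2}
$$

At an active point with $t\ge1$, (P2) gives $\tau(t-1)\le F(t-1)+2\varepsilon\le\tau(t)+C\varepsilon$. Thus

$$
KX\le C\varepsilon\qquad\text{at every active point.} \tag{B3}
$$

We will maximize functions of the form
$$\Phi=X+\kappa\,[u-u(\cdot,t_0)]+m\zeta_r,\qquad \kappa\ge0,$$
over the lattice and a time interval $[t_0,t_1]$. The maximum is attained, because $\Phi$ is spatially constant outside a finite set. Also, $\Phi(y,\cdot)$ cannot increase while $y$ is locked. Hence, if the maximum is first attained after $t_0$ at a site of $\Omega$, that point is active.

### B.2 There are locked sites near every block

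Put $\theta=1/(4\beta)$. Call a site *quiet at time $t$* if it is exterior or is locked throughout $[t-\theta,t]$.

**Lemma B1.** *One can fix $\delta,c_1>0$, depending only on $\beta$, such that the following holds whenever $\varepsilon\le\delta$. For every $x\in\Omega$ and $t\in[2,t_*]$, the ball $B_3(x)$ contains at least $c_1h^{-d}$ quiet sites.*

*Proof.* Take $y$ from (P3), and let $s$ maximize $p(y,\cdot)$ on $[t-1,t]$. Let $r_0\le1/(16\beta)$ and set $\delta=r_0^2$. If $B_{2r_0}(y)$ contains an exterior site, the geometric fact in Appendix A gives the claim. Assume that it does not.

For $z\in B_{2r_0}(y)$, (P1) gives

$$
p(z,t')\le p(z,s)+4\beta r_0\quad(s\le t'\le t),\qquad p(z,t')\le p(z,s)-\tfrac12\quad(t-\theta\le t'\le t).
$$

Put $f=\tau(\cdot,t)-\tau(\cdot,s)+4\beta^2r_0+2\varepsilon$. By (B1), $f\ge0$ on $B_{2r_0}(y)$. Moreover, $f\ge1/(2\beta)$ at every site of this ball that is not quiet.

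The slip between $s$ and $t$ lies in $[0,\delta]$ everywhere. Multiply (B2) by $\zeta_{r_0}$ centered at $y$, and sum. The symmetry of $K$ and (A1) give

$$
\sum\zeta_{r_0}f\le C|B_{r_0}|\,(r_0+\varepsilon+\delta/r_0)\le Cr_0|B_{r_0}|.
$$

For small $r_0$, at least half of $B_{r_0}(y)$ is therefore quiet. Take $c_1=r_0^d/2$. $\square$

### B.3 The slip rate cannot reach $M$

Suppose that $V(x,t_*)=M$. Quiet sites have $V\le\varepsilon$, so (A2) and Lemma B1 give

$$
\dot\tau(x,t_*)=k_0(V_p-M)-KV(x,t_*)\le-c\,c_1(M-1).
$$

The function $\tau-\mu(x,t,M)\sigma-\eta M$ is nonpositive before $t_*$ and zero at $t_*$. By (F2) and (P1), its derivative is at most $\dot\tau+wV+\beta^2$ almost everywhere.

Fix $M$ with $c\,c_1(M-1)>\beta^2+1$, and require $\varepsilon M\le1$. The derivative is then negative near $t_*$, which is impossible.

It remains to exclude $\max X=\delta$.

### B.4 A deficit of slip lasts for a period

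**Lemma B2.** *There is $R\ge3$, depending only on $\beta$, with the following property. Let $0<m\le\delta/2$, and let $\varepsilon$ be small in terms of $m$ and $\beta$. If $\max\{2,t_*-1\}\le s\le t_*$ and $X(\cdot,s)\le\delta-m$ on $B_R(x)$, then $X(x,t_*)<\delta$.*

*Proof.* We first show that there is $R_0\ge3$, independent of $m$, such that for $r\ge R_0$ and $s\ge2$,

$$
X(\cdot,s)\le\delta-m\ \text{ on }B_{3r}(x)
\quad\Longrightarrow\quad
X(\cdot,t)\le\delta-\frac m2\ \text{ on }B_r(x) \tag{B4}
$$

for all $s\le t\le\min\{s+\theta,t_*\}$.

On this interval consider $\Phi=X+\frac m2\zeta_r$, with the bump centered at $x$. We have $\Phi\le\delta$ at time $s$, outside $B_{2r}(x)$, and outside $\Omega$. If the maximum exceeds $\delta$, it is thus first attained at an active point $(y,t)$ with $y\in B_{2r}(x)$. By (B3) and (A1),

$$
K\Phi(y,t)\le C\varepsilon+Cm/r .
$$

The quiet sites of $B_3(y)\subset B_{3r}(x)$ still have $X\le\delta-m$, so $\Phi\le\delta-m/2$ there. Lemma B1 and (A2) give $K\Phi(y,t)\ge c\,c_1m$. This is a contradiction if $R_0$ is large and $\varepsilon/m$ is small, which proves (B4).

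Now take $J=\lceil4\beta\rceil$ and $R=3^JR_0$. At most $J$ applications of (B4), halving $m$ each time, give $X(x,t_*)\le\delta-2^{-J}m$. $\square$

### B.5 One slow block creates a deficit around it

**Lemma B3.** *There is $m\in(0,\delta/2]$, depending only on $\beta$, such that the following holds for small $\varepsilon$. If $t_*>3$, $x\in\Omega$ and $u(x,t_*-1)-u(x,t_*-3)\le\varepsilon$, then $X(\cdot,t_*-1)\le\delta-m$ on $B_R(x)$.*

*Proof.* Put $g=u(\cdot,t_*-1)-u(\cdot,t_*-3)$. We first find a set $H\subset B_3(x)$ with

$$
h^d|H|\ge c_2,\qquad g\le\delta/2\ \text{ on }H,
$$

where $c_2>0$ depends only on $\beta$.

Let $r\le1$. If $B_{2r}(x)$ contains an exterior site, take $H$ to be the exterior part of $B_3(x)$, where $g\le2\varepsilon$. Otherwise, (B2) and Lemma A bound the average of $g$ on $B_{2r}(x)$ by $C(\varepsilon+r)$. Fix $r$ so that this is at most $\delta/4$ for $\varepsilon\le r$. Then $g\le\delta/2$ on at least half of that ball. In both cases we can take $c_2=r^d/2$.

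Let $t_0=t_*-2$ and $0<\kappa\le1$. On $[t_0,t_0+1]$ consider

$$
\Phi=X+\kappa\,[u-u(\cdot,t_0)]+\frac{\kappa\delta}2\zeta_R,
$$

with the bump centered at $x$. On this interval,
$$0\le u-u(\cdot,t_0)\le X\le\min\{\delta,g\}.$$
Thus $\Phi\le(1+\kappa)\delta$ at time $t_0$, outside $B_{2R}(x)$, and outside $\Omega$. On $H$ we have the stronger bound $\Phi\le(1+\kappa)\delta-\delta/2$.

If the maximum of $\Phi$ exceeds $(1+\kappa)\delta$, it is first attained at an active point $(y,t)$ with $y\in B_{2R}(x)$. Since $H\subset B_{3R}(y)$, the estimates (A1), (A2), (B2) and (B3) give

$$
c\,c_2\,\delta R^{-d-1}\le K\Phi(y,t)\le C(\varepsilon+\kappa).
$$

Fix $\kappa$ so small that this fails for $\varepsilon\le\kappa$. Then $\Phi\le(1+\kappa)\delta$ throughout.

At time $t_0+1$ this bound reads $(1+\kappa)X\le(1+\kappa)\delta-\kappa\delta/2$ on $B_R(x)$. Take $m=\kappa\delta/4$. $\square$

### B.6 Conclusion

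Suppose that $X(x,t_*)=\delta$. Then $(x,t_*)$ is active. Also $\dot X(x,t_*)\ge0$, so $V(x,t_*)\ge V(x,t_*-1)$. There are three cases.

*Case 1: $t_*\le3$.* We have $X(\cdot,2)\le\varepsilon\le\delta/2$ everywhere. Lemma B2 gives a contradiction.

*Case 2: $t_*>3$ and $x$ slid at most $D$ during $[t_*-3,t_*-1]$.* Lemmas B3 and B2 give a contradiction.

*Case 3: $t_*>3$ and $x$ slid more than $D$ during that interval.* By (F3) and (P2), at the site $x$,

$$
\begin{aligned}
\tau(t_*-1)&\le F(t_*-1)+\rho+\eta V(t_*-1)\\
&\le F(t_*)+(1+\beta)\rho+\eta V(t_*)\\
&\le\tau(t_*)+(1+\beta)\varepsilon/W .
\end{aligned}
$$

The ball $B_{2W}(x)$ contains at least $(W/h)^d$ exterior sites, where $X\le\varepsilon$. Hence (B2) and (A2) give

$$
\tau(t_*-1)-\tau(t_*)=KX+k_0(\delta-V_p)\ge c(\delta-\varepsilon)/W .
$$

These two inequalities are incompatible for small $\varepsilon$, whatever the value of $W$.

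Thus $t_*$ does not exist, and $V<M$ for all time. The stress is then bounded. Finally, $u-V_pt$ vanishes outside $\Omega$ and satisfies $(K+k_0)(u-V_pt)=\tau^0-\tau$ inside. This finite linear system is strictly diagonally dominant, so $u-V_pt$ is bounded. $\blacksquare$

## Appendix C. Proof of Corollary 1

We may assume that $\varepsilon\le1/(4\beta)$ in Appendix B, so that $c_*\le1/(4\beta)$.

*Friction and parameters.* Both schedules satisfy $|p|\le5\Gamma$. Hence $(\mu_s-\mu_k)\sigma\le2\Delta_0$, and (F1) and (F2) hold with $\Delta=2\Delta_0$ and $w=2\Delta_0/D$. Since $t_h\ge2T$, (F3) holds. We have $U=D/c_*$, and (6) follows by substitution with $\rho=c_*\Gamma\ell/W$.

*The schedules.* Conditions (P1) and (P2) follow directly from the formulas. For $2T\le t\le3T$, the ramp gives $p(x,t-T)\ge p(x,t)+\Gamma$, which is (P3).

For $t\ge3T$, choose $y\in B_\ell(x)$ where the sine is at least $\frac12$. This is possible because $h\le\ell/3$. The sine at $y$ equaled $-1$ at some time in the last period, and the pressure was then higher by at least $(\frac32-c_*)\Gamma$. Thus (P3) holds.

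*Quiet start.* We have $V(\cdot,0)=0$. Suppose that $V$ first reaches $D/T=c_*U/T\ge V_p$ at a block $x$ during $[0,2T]$. Then $\dot\tau\le0$ there. On the other hand, almost everywhere in $[0,2T]$,

$$
\frac{d}{dt}(\mu\sigma)\ge\frac{\Gamma}{\beta T}-wV,\qquad\text{and}\qquad \frac{\Gamma}{\beta T}>\frac{2\Delta_0}T=\frac{wD}T .
$$

So $\eta V=\tau-\mu\sigma$ is strictly decreasing just before that time, a contradiction. Theorem 1 now gives the velocity bound.

*Unloading.* Once the added term equals $6\Gamma$, we have $p\ge\Gamma$. Therefore
$$\tau\le\mu_k(\sigma_0-\Gamma)+2\varepsilon\Gamma\le\mu_k\sigma_0-\Gamma/(2\beta).\qquad\blacksquare$$

## Appendix D. Proof of Theorem 2

Suppose that $\eta V\le c'\Delta_1$ at all times, for every $V_p\in(0,\bar V]$.

For $V_p=\bar V$ the stress is bounded, by (3) and (B1). As in Section B.6, $u-\bar Vt$ is then bounded. Among the times in the hypothesis, choose $t_1$ so late that $\min_{B_r(x_0)}u(\cdot,t_1)>D$.

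For $V_p=0$ the solution is $u\equiv0$, because $\tau^0\le\mu_s\sigma$ at all times. The equation $\eta V=(\tau-\mu\sigma)_+$ is Lipschitz, so $u(\cdot,t_1)$ depends continuously on $V_p$. For some $V_p\in(0,\bar V)$, the function $g=u(\cdot,t_1)\ge0$ therefore satisfies

$$
\min_{B_r(x_0)}g=D .
$$

Put $\alpha=2c'\Delta_1$. On $B$, at time $t_1$,

$$
\begin{aligned}
(K+k_0)g&\ge\tau^0-\tau\\
&\ge(\mu_s-\mu)(\sigma_0-\bar p)-\mu(\bar p-p)-\eta V\\
&\ge\Delta_1\mathbf 1_{\{g\ge D\}}-\alpha .
\end{aligned} \tag{D1}
$$

By Lemma A, the average of $g$ on $B$ is at most $C(D+\alpha r/G)$. Multiply (D1) by $\zeta_r$ centered at $x_0$ and sum. Using the symmetry of $K$ and (A1), we obtain

$$
\Delta_1|B_r|-\alpha|B_{2r}|\le\sum g\,(K+k_0)\zeta_r\le\frac{CG}r\sum_Bg\le C|B_r|\Big(\frac{GD}r+\alpha\Big).
$$

Hence $\Delta_1\le C(1/C'+c')\Delta_1$. This is false when $C'$ is large and $c'$ is small. $\blacksquare$

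## Appendix E. Proof of Theorem 3

Use the units of Appendix B and put $\lambda=1+\log L$. Again set $C_*=M$ and $c_*=\varepsilon/M$, so that $\Delta\lambda^2,\ w,\ V_p,\ \eta M\le\varepsilon$. Suppose that $V$ first reaches $M$ at $(x_*,t_*)$. Then $t_*>2$.

Write $\langle\cdot\rangle$ for the spatial mean, and put

$$
\pi=\bar p-p,\qquad E=\tau-\mu_k(\sigma_0-\bar p).
$$

Here $\pi$ denotes the pressure deficit. It satisfies $0\le\pi\le2\beta$ and is $2\beta$-Lipschitz in space.

On $[0,t_*]$ we have $E\le\beta\pi+2\varepsilon$ everywhere, and $E\ge\pi/\beta$ at sliding sites. Inequality (B1) still holds. It gives $E\ge-C$ and $|\tau-\tau^0|\le C$.

**Step 1: the mean stress stays low.** Fix $t\in[1,t_*]$ and $r=\sqrt\varepsilon$. For each $y$, choose $s\in[t-1,t]$ with $\pi(y,s)=0$. Then $E(\cdot,s)\le Cr$ on $B_{2r}(y)$. With $\zeta_r$ centered at $y$, equation (1) gives

$$
\sum\zeta_rE(\cdot,t)\le Cr\sum\zeta_r+\sum|K\zeta_r|\,X(\cdot,t).
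$$

Averaging over $y$ and using (A1), we find
$$\langle E(t)\rangle\le Cr+C\langle X(t)\rangle/r.$$

If $\langle X(t)\rangle\le\varepsilon$, it follows that $\langle E(t)\rangle\le C\sqrt\varepsilon$. Otherwise $t>2$, and
$$\langle E(t)\rangle-\langle E(t-1)\rangle=k_0\big(V_p-\langle X(t)\rangle\big)<0.$$
Induction over periods gives

$$
\langle E(t)\rangle\le C\sqrt\varepsilon\qquad(1\le t\le t_*). \tag{E1}
$$

**Step 2: the slip is nearly periodic in space.** For $q\in\mathbb Z^d$, put $g=u(\cdot+q,\cdot)-u$. Let $m(q)\ge0$ be its maximum over space and $[0,t_*]$. We claim that

$$
m(q)\le\tfrac12m(2q)+C\Delta\min\{|q|,L\}. \tag{E2}
$$

By periodicity we may assume $0<|q|\le L$. For $\gamma>0$, let $(y,t)$ maximize $g-\gamma t$, and write $\omega=g(y,t)$. Then $\omega\ge0$ and $\omega\ge m(q)-\gamma t_*$. If $t=0$, then $\omega=0$.

If $t>0$, then $V(y+q,t)\ge V(y,t)+\gamma>0$. The two sites have the same $\sigma$, so (3) and (F1) give $\tau(y+q,t)\ge\tau(y,t)-\Delta$. By (1) and the assumption on $\tau^0$, it follows that $Kg(y,t)\le2\Delta$.

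The function $f(z)=\omega-g(y+z,t)$ is nonnegative, vanishes at $0$, and satisfies $f(z)+f(z+q)\ge2\omega-m(2q)$. Therefore

$$
2\Delta\ge\sum_zk(z)f(z)\ge\frac{c\,h^d}{|q|^{d+1}}\sum_{|z|\le|q|}\big[f(z)+f(z+q)\big]\ge\frac c{|q|}\big(2\omega-m(2q)\big).
$$

Letting $\gamma\to0$ proves (E2).

The function $m$ is bounded, so we can iterate (E2). For each signed coordinate unit vector $e$, this gives

$$
m(e)\le C\Delta\sum_{j\ge0}\min\{1,2^{-j}L\}\le C\Delta\lambda. \tag{E3}
$$

**Step 3: the stress is low in every cell.** Let $Q$ average over the shifts $\{0,h,\dots,1-h\}^d$, and let $Q^*$ average over the opposite shifts. Put $A=Q^*Q$. The weights of $A$ are at most $h^d$ and are supported in $B_1$. It maps every $1$-periodic function to its mean.

Write $\partial_zg=g(\cdot+z)-g$. By telescoping, $\partial_{he}Qu$ is $h$ times an average of differences $u(\cdot+e)-u$. Hence (E3) gives
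$$|\partial_zQu|\le C\Delta\lambda\min\{|z|,L\}.$$
Also, $\partial_zQ^*$ has norm at most $C|z|$ on bounded functions.

The second difference $2Au-Au(\cdot+z)-Au(\cdot-z)=(\partial_{-z}Q^*)(\partial_zQu)$ is thus bounded by $C\Delta\lambda\min\{|z|^2,|z|,L\}$. Summing against $k(z)$ gives $|KAu|\le C\Delta\lambda^2$.

Moreover, $k_0|Au-\langle u\rangle|\le C\Delta\lambda$, because $k_0\le1/L$. The initial stress is within $\Delta$ of its average over integer shifts, so $|A\tau^0-\langle\tau^0\rangle|\le\Delta$. Combining these bounds with (1) and (E1), we obtain

$$
AE(x_*,t_*)\le C\sqrt\varepsilon+C\Delta\lambda^2\le C\sqrt\varepsilon. \tag{E4}
$$

**Step 4: many nearby sites are locked.** By (P3) and the Lipschitz bound, $\langle\pi(t_*)\rangle\ge c$. Let $Z$ be the set where $V(\cdot,t_*)=0$. Then $E\ge\pi/\beta-C\mathbf 1_Z$ at time $t_*$.

Applying $A$ and using (E4) gives $A\mathbf 1_Z(x_*)\ge c$ for small $\varepsilon$. Thus $h^d|Z\cap B_1(x_*)|\ge c$, with $c$ independent of $M$. The argument of Section B.3 now gives a contradiction for large $M$. $\blacksquare$

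**The aging law.** We verify that the range stated after (8) is not left before $V$ reaches $M$. We return to physical units.

The lower bound $\varphi\ge\varphi_-$ and (F2) follow directly from (8). As long as $\varphi\le\varphi_+$, (F1) holds, so $|\tau-\tau^0|\le C\Gamma$. The maximum principle for $K+k_0$ then gives $|u-V_pt|\le C\Gamma/k_0$. Consequently,

$$
\varphi(t)\le\varphi(0)+\int_0^te^{-[u(t)-u(s)]/D}\,ds\le\varphi(0)+\frac{D+C\Gamma/k_0}{V_p}\le\frac{\varphi_+}2 .
$$

By continuity, $\varphi$ cannot reach $\varphi_+$ first.
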